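# The Critical Dimension of Adaptive Monte Carlo for Log-Concave Payoffs

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $V=\mathbb E[\varphi(Z)]$, where $Z$ is a standard Gaussian vector of $\mathbb R^d$ and $\varphi$ is a log-concave payoff with values in $[0,1]$. Assume that $V\ge e^{-L}$ with $L\le d$, and that a small ball on which $\varphi$ is not negligible is known. We consider all adaptive methods which average nonnegative, conditionally unbiased terms, each using at most $m$ evaluations of $\varphi$. Other computations are not counted.

For fixed $m$ and $d=L^a$, we determine the worst-case number of terms needed to reach a constant relative accuracy with constant probability. It is $\exp(L^{(1+a)/4+o(1)})$ for $1\le a\le3$, and importance sampling attains it. For $a>3$ it is $e^{(1+o(1))L}$, as for crude Monte Carlo. We also show that a number of terms polynomial in $L$ requires at least of order $L^2/\log^3L$ evaluations per term, whatever has been learned before. The upper bound rests on a finite classification of isotropic log-concave laws in the convex order.

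**KEY WORDS:** Adaptive Monte Carlo, importance sampling, rare events, log-concave laws, convex order, optimal transport.

## 1 Introduction

Arouna [1] estimates an expectation $V$ by an average of terms $g(\theta_{k-1},Z_k)$, where $\theta_{k-1}$ is learned from the past and every term is unbiased given that past. He proves that the learning does not affect the central limit theorem. In his applications $\theta$ is a Gaussian drift, and his conclusion points to other transformations. We ask what this scheme can achieve with the best transformation and the best learning rule, when the dimension is large and $V$ is small.

We study log-concave payoffs, which include indicators of convex events. This is the favourable case in the large deviation analysis of the change of drift [13]. A drift alone is not enough for it, since the optimal drift of an even payoff is zero.

Crude Monte Carlo needs about $e^L$ terms when $V=e^{-L}$. We prove that for $L\le d$, with a known starting ball and a fixed number of evaluations per nonnegative term, the best possible exponent is
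$$\kappa=\min\{L,(dL)^{1/4}\},$$
up to powers of $\log d$. The dimension $L^3$ is critical. For $d\le L^{3-\varepsilon}$ adaptation brings the cost down to $e^{o(L)}$, while for $d/L^3\to\infty$ it does not even improve the constant in the exponent. The lower bound covers all nonnegative unbiased transformations, and it extends to terms which use many evaluations.

The limit theorems which followed [1], such as [19] and [9], concern a fixed problem. The sample size for a given proposal is studied in [6]. High-dimensional results for particular proposals appear in [2] and [23]. Learning a convex set to constant accuracy needs $2^{c\sqrt d}$ queries [16, 14], but we need a much coarser approximation, of a set of exponentially small measure. Rademacher and Vempala [22] proved that computing a volume takes about $d^2/\log d$ queries. At $L=d$, our bound shows that a comparable number is needed per term, even after polynomially many earlier queries.

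Section 2 recalls the results that we use. Section 3 states the main theorem and proves the lower bounds. Section 4 proves the classification of log-concave laws, and Section 5 derives the upper bound from it.

## 2 Known results on log-concave laws

Throughout, $d\ge2$, $\gamma$ is the law of $Z\sim\mathcal N(0,I_d)$, and $c,C$ denote positive universal constants. A law is *isotropic* if it is centered with covariance $I$. For matrices, $\|\cdot\|$ is the operator norm. Other symbols are local to each section.

**Theorem 1.**

1. (Klartag [15].) *If $X$ is log-concave and $f$ is Lipschitz, then $\operatorname{var}f(X)\le C\log d\,\|\operatorname{Cov}X\|\,\mathbb E|\nabla f(X)|^2$.*
2. (Caffarelli [5]; see [8] for regularity.) *If $U$ is smooth and $I\le\nabla^2U\le MI$, the Brenier map $T$ from $\gamma$ to the law proportional to $e^{-U}$ is smooth. Its Jacobian is symmetric, with $M^{-1/2}I\le\nabla T\le I$.*
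3. (Stochastic localization [11]; see [3, Section 2].) *Let $X$ be log-concave and $B'$ an independent Brownian motion. The law of $X$ given $sX+B'_s$ is log-concave. Its mean $a_s$ and covariance $A_s$ satisfy*
$$da_s=A_s\,dB_s,\qquad dA_s=\sum_iH_{i,s}\,dB^i_s-A_s^2\,ds,$$
*where $B$ is a Brownian motion and $H_{i,s}$ is the conditional mean of $(X-a_s)_i(X-a_s)(X-a_s)^T$.*
4. ([10, 20].) *Let a convex body contain a known ball of radius $r_1$ and lie in a known ball of radius $r_2$. A point within total variation $\eta$ of uniform can be produced with a number of membership queries polynomial in the dimension, $r_2/r_1$ and $1/\eta$.*
5. ([20].) *An isotropic log-concave law on $\mathbb R$ has density at most $1$ and mass at least $1/e$ on each side of $0$. Hence the support of an isotropic log-concave law on $\mathbb R^d$ contains the centered ball of radius $1/3$.*

The next lemma is a variant of Propositions 2.3 and 3.2 of Bizeul and Klartag [3]. We prove it because we need an arbitrary failure probability.

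**Lemma 1.** *Let $X$ be isotropic, log-concave and independent of $Z$. Let $0<\zeta\le1/2$ and $h=c/\log^2(2d/\zeta)$. Then $\operatorname{Cov}(X\mid \sqrt hX+Z)\le2I$ with probability at least $1-\zeta$, and for every convex $1$-Lipschitz $f$,*
$$\mathbb Ef(\sqrt h\,Z/2)\le\mathbb Ef(X)+\sqrt{d\zeta}.\tag{1}$$

*Proof.* Let $\sigma$ be the first time at which $\|A_s-I\|=1/2$. Fix $s\le\sigma$ and a unit vector $u$. Under the conditional law, put $Y=X-a_s$ and $M=\mathbb E[(u\cdot Y)YY^T]$. By Cauchy–Schwarz and part 1 of Theorem 1,
$$u^T\Big(\sum_iH_{i,s}^2\Big)u=\|M\|_{HS}^2=\mathbb E[(u\cdot Y)\,Y^TMY]\le C\sqrt{\log d}\,\|M\|_{HS}.$$
Thus $\sum_iH_{i,s}^2\le vI$ with $v=C\log d$.

Let $N_s$ be the martingale part of $A_{s\wedge\sigma}-I$. The second derivative of $\operatorname{Tr}e^N$ in a direction $H$ is at most $\operatorname{Tr}(e^NH^2)$. So $\operatorname{Tr}\exp(\pm\xi N_s-\xi^2vsI/2)$ are supermartingales. For $h\le1/9$ the drift of $A$ up to time $h\wedge\sigma$ has norm at most $1/4$. Taking $\xi=1/(4vh)$ gives
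$$\mathbb P(\sigma\le h)\le2d\,e^{-1/(32vh)}\le\zeta .$$
This proves the first assertion.

The martingale $M_s=a_{s\wedge\sigma}+B_s-B_{s\wedge\sigma}$ has covariation rate at least $I/4$. By Itô's formula, $\int f(M_s+\sqrt{h-s}\,z/2)\,\gamma(dz)$ is a submartingale. Hence the left side of (1) is at most
$$\mathbb Ef(M_h)\le\mathbb Ef(a_{h\wedge\sigma})+\sqrt{dh\zeta}.$$
Finally $\mathbb Ef(a_{h\wedge\sigma})\le\mathbb Ef(X)$ by Jensen's inequality. ∎

## 3 The framework

A *payoff* is a function $\varphi=e^{-F}$, where $F:\mathbb R^d\to[0,\infty]$ is convex and lower semicontinuous. Put $V=\mathbb E[\varphi(Z)]$. For $1\le L\le d$, let $\mathcal C(d,L)$ be the class of payoffs with $V\ge e^{-L}$, each supplied with a point $z_0$ such that $|z_0|\le d$ and $\varphi\ge e^{-d}$ on the ball of center $z_0$ and radius $1/d$.

An *adaptive method* is a measurable randomized algorithm which knows $d,L,z_0$ and produces a term $Y_k$ at step $k$. We write $\mathcal F_k$ for its whole history after that step, and require the following.

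(A) $\mathbb E[Y_k\mid\mathcal F_{k-1}]=V$ a.s., for every payoff.

(B) $Y_k\ge0$.

(C) The payoff is accessed only through its values, at no more than $m$ adaptively chosen points per step.

The estimator is $S_n=\frac1n\sum_{k\le n}Y_k$. Let $N(d,L,m)$ be the least $n$ for which some method satisfies $\mathbb P(|S_n-V|\le V/2)\ge2/3$ on all of $\mathcal C(d,L)$.

**Remark 3.1.** Condition (A) is the martingale property on which [1] rests, and the Robbins–Monro method of [1] has $m=2$. *Importance sampling* is the case $Y_k=\varphi(X_k)\frac{d\gamma}{dQ_k}(X_k)$, where $X_k\sim Q_k$, $\gamma\ll Q_k$, and $Q_k$ is chosen from the past. A term may also be a whole unbiased run of annealed importance sampling or of splitting, tuned on all earlier runs. Control variates which make a term negative are excluded by (B).

Put
$$\kappa=\min\{L,(dL)^{1/4}\},\qquad\kappa_m=\min\{\kappa,\ L^2/m,\ (dL/m)^{1/3}\}.$$
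Then $\kappa_m=\kappa$ whenever $m\le\kappa$.

**Theorem 2.** *Let $1\le L\le d$.*

1. *Let $0<\delta\le1/2$. There is an importance sampling method with $m=1$ such that $\mathbb E|S_n-V|\le\delta V$ on $\mathcal C(d,L)$ for all*
$$n\ge\exp\big(C\kappa\log^5(2d/\delta)\big).$$
2. *Suppose that $\kappa_m\ge C\log(2L)$ and $n\le e^{c\kappa_m}$. For every method satisfying (A), (B) and (C), there is an indicator of a convex set in $\mathcal C(d,L)$ for which*
$$\mathbb P(Y_k<V/2\ \text{ for all }k\le n)\ge1/2.$$
*In particular $N(d,L,m)>e^{c\kappa_m}$.*
3. *If $L\to\infty$, $d/L^3\to\infty$ and $m/L\to0$, then $\log N(d,L,m)=(1+o(1))L$.*

**Corollary 1.** *Let $L\to\infty$.*

*(a) For fixed $m$ and $d=\lceil L^a\rceil$,*
$$\log N(d,L,m)=\begin{cases}L^{(1+a)/4+o(1)}&\text{if }1\le a\le3,\\(1+o(1))L&\text{if }a>3.\end{cases}$$

*(b) If $d\ge L$ and $N(d,L,m)\le L^A$ for a fixed $A$, then for large $L$,*
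$$m\ge c_A\min\{L^2/\log L,\ dL/\log^3L\}.$$

Part (a) is immediate. For (b), note that $\kappa\ge\sqrt L$. A smaller $m$ would therefore make $\kappa_m$ a large multiple of $\log L$, contradicting part 2.

**Remark 3.2.** Parts 2 and 3 are limits of the martingale scheme. The number $V$ itself can be approximated with polynomially many evaluations by random walk algorithms [10, 20]. So a method may know $V$ accurately and still be unable to produce a nonnegative unbiased term of that size. Since all the terms are too small, no other convex combination of them helps.

Part 1 is proved in Section 5.

**Proof of parts 2 and 3.** We use a Poisson version of Nazarov's random polytopes [21], which serve for learning lower bounds in [16]. Raising the density of the unexplored facets makes $V$ much smaller, yet one step can hardly notice the change. Conditions (A) and (B) then force the term to be small.

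*Stage 1: a random convex set.* Take parameters $t\ge1$, $b\ge2$ and $0<\rho\le1/2$, with $d$ large. Let $\mathbb B$ be the centered ball of radius $R=\sqrt{(1-\rho)d}$. Rescaling and keeping the region $d-2\sqrt d\le|z|^2\le d$, we get
$$\gamma(\mathbb B)=(1-\rho)^{d/2}\int_{|z|^2\le d}e^{\rho|z|^2/2}\,\gamma(dz)\ge\tfrac13e^{-\rho^2d/2-\rho\sqrt d}.\tag{2}$$
Rescaling also gives, for $0<\omega<1$,
$$\gamma((1-\omega)\mathbb B)\le(1-\omega)^de^{\omega R^2}\gamma(\mathbb B)\le e^{-\omega\rho d}\gamma(\mathbb B).\tag{3}$$

Let $\bar\Phi$ be the standard normal tail, and $\Pi$ a Poisson process on $\mathbb R^d$ with intensity $\lambda=t\gamma/\bar\Phi(b)$. Define
$$H_x=\{a:a\cdot x>bR\},\qquad K=\{x\in\mathbb B:\Pi\cap H_x=\emptyset\},\qquad\varphi=\mathbf 1_K .$$
The set $K$ is closed and convex. For $x\in\mathbb B$ we have $\lambda(H_x)\le t$, so that
$$v:=\mathbb EV\ge e^{-t}\gamma(\mathbb B).$$

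Call two points of $\mathbb B$ *aligned* if their angle is less than $\pi/3$. By the usual bound on spherical caps, the points aligned with a given one have measure at most $e^{-d/8}\gamma(\mathbb B)$. If $x,x'$ are not aligned, the sum of their unit vectors has length at most $\sqrt3$. Since $e^{u^2/2}\bar\Phi(u)$ decreases,
$$\lambda(H_x\cap H_{x'})\le t\,\frac{\bar\Phi(2b/\sqrt3)}{\bar\Phi(b)}\le te^{-b^2/6}.\tag{4}$$
Now $\mathbb P(x,x'\in K)=\mathbb P(x\in K)\,\mathbb P(x'\in K)\,e^{\lambda(H_x\cap H_{x'})}$. Therefore
$$\mathbb EV^2\le v^2\big(\exp(te^{-b^2/6})+e^{2t-d/8}\big).$$
The mean number of points of $\Pi$ with norm above $2\sqrt d$ is at most $te^{b^2-d/2}$. If there is none, $K$ contains the centered ball of radius $1/d$.

Assume that
$$e^{-t}\gamma(\mathbb B)\ge2e^{-L}.\tag{5}$$
By Chebyshev's inequality, we have $V\ge v/2$ and $\varphi\in\mathcal C(d,L)$ with $z_0=0$, except with probability at most
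$$p_0=4\big(\exp(te^{-b^2/6})-1+e^{2t-d/8}\big)+te^{b^2-d/2}.$$

*Stage 2: adding unexplored facets.* Take $0<\alpha\le1/2$ and $\eta>0$. Put $\omega=(\eta+2)t/(\rho d)$, and assume that
$$\omega b^2\le\alpha/12,\qquad nm\,e^{-b^2/6}\le\alpha/2,\qquad nm\,e^{-d/8}\le e^{-(\eta+2)t}.\tag{6}$$
The Gaussian hazard rate at $u\ge0$ is at most $u+1$. So for $x\in\mathbb B\setminus(1-\omega)\mathbb B$,
$$\lambda(H_x)\ge t\,\frac{\bar\Phi(b+2\omega b)}{\bar\Phi(b)}\ge te^{-6\omega b^2}\ge(1-\alpha/2)t.\tag{7}$$

Fix $k\le n$. Let $U$ be the union of the sets $H_x$ over the points $x\in\mathbb B$ evaluated before step $k$. Let $\mathcal G$ be generated by $\mathcal F_{k-1}$ and $\Pi\cap U$. Each answer depends only on $\Pi\cap H_x$. Revealing these sets one after another shows that, given $\mathcal G$, the process $\Pi$ outside $U$ is still Poisson with intensity $\lambda$.

Define a probability $\mathbb P'$ by
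$$\frac{d\mathbb P'}{d\mathbb P}=(1+\eta)^{\#(\Pi\setminus U)}e^{-\eta\lambda(U^c)}.$$
It agrees with $\mathbb P$ on $\mathcal G$, and under it the intensity outside $U$ is $(1+\eta)\lambda$. The density depends only on $\Pi$ and $\mathcal F_{k-1}$. Applying (A) conditionally on $\Pi$ thus gives $\mathbb E'Y_k=\mathbb E'V$. The new process is obtained by adding independent points of intensity $\eta\lambda$ outside $U$, so
$$\mathbb E'V=\mathbb E\int_Ke^{-\eta\lambda(H_x\setminus U)}\,\gamma(dx).$$

Suppose that $x\in\mathbb B\setminus(1-\omega)\mathbb B$ is aligned with no earlier evaluation point in $\mathbb B$. Then (4), (6) and (7) give $\lambda(H_x\setminus U)\ge(1-\alpha)t$. By (3) and (6), the other points of $\mathbb B$ have measure at most
$$2e^{-(\eta+2)t}\gamma(\mathbb B)\le e^{-\eta t}v.$$
Hence $\mathbb E'Y_k\le2v\,e^{-\eta(1-\alpha)t}$. By (B) and Markov's inequality,
$$\mathbb P'(Y_k\ge v/4)\le8e^{-\eta(1-\alpha)t}.\tag{8}$$

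*Stage 3: what one step can see.* Given $\mathcal G$, we answer the queries of step $k$ as follows. If $x\notin\mathbb B$, or if a known point of $\Pi$ lies in $H_x$, the answer is $0$. Otherwise we sweep the unexplored part of $H_x$ in order of increasing norm, and stop at the first point of $\Pi$. The answer is $1$ exactly when none is found.

The $i$-th sweep can be generated from a fresh exponential variable $E_i$. A point is found after sweeping the $\lambda$-mass $E_i$, unless the region is exhausted first. Its position given $E_i$ has the same law under $\mathbb P$ and $\mathbb P'$, and the unswept region remains Poisson.

So under both laws $Y_k$ is generated by the same rule from $\mathcal G$, auxiliary randomness and $E_1,\dots,E_m$. The only difference is that the $E_i$ have rate $1$ under $\mathbb P$ and rate $1+\eta$ under $\mathbb P'$. With $\Gamma=E_1+\dots+E_m$, the likelihood ratio of the first law to the second is
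$$(1+\eta)^{-m}e^{\eta\Gamma}\le e^{m\eta^2/2+\eta(\Gamma-m)}.$$
Together with (8), this gives for every $s>0$
$$\mathbb P(Y_k\ge v/4)\le p_1:=\mathbb P(\Gamma>m+s)+8\exp\big(m\eta^2/2+\eta s-\eta(1-\alpha)t\big).$$

If $p_0+np_1\le1/2$, then with probability at least $1/2$ we have $\varphi\in\mathcal C(d,L)$ and $Y_k<V/2$ for all $k\le n$. The same bound then holds for one fixed $\varphi\in\mathcal C(d,L)$.

*Stage 4: parameters for part 2.* Choose
$$t=\frac{\max\{\kappa_m,\sqrt{m\kappa_m}\}}{100},\quad b^2=\frac{\kappa_m}{10},\quad\rho=\frac12\sqrt{\frac Ld},\quad\alpha=\frac12,\quad\eta=\min\Big\{1,\frac t{4m}\Big\},\quad s=\frac t4 .$$
The definition of $\kappa_m$ gives $t\le L/100$, $tb^2\le\sqrt{dL}/1000$ and $m\le L^2$. In particular $\omega b^2\le0.006$.

Take $c$ small and then $C$ large in the statement. Then $\kappa_m$, $L$ and $d$ are large, and $t$ and $nm$ are at most $e^{2c\kappa_m}$. So (2) gives (5), the conditions (6) hold, and $p_0\le1/4$.

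The second term of $p_1$ is at most $8e^{-\eta t/8}$. By Bernstein's inequality the first is at most $\exp(-c'\min\{t,t^2/m\})$, with $c'$ universal. Since $\min\{t,t^2/m\}\ge10^{-4}\kappa_m$, we get $np_1\le1/4$.

*Stage 5: parameters for part 3.* Fix $0<\alpha<1/4$ and choose
$$t=(1-\alpha)L,\quad b^2=12L,\quad\rho=\sqrt{\alpha L/d},\quad\eta=2/\alpha,\quad s=(1-2\alpha)t,\quad n\le e^{(1-4\alpha)t}.$$
Then $\omega b^2=O(\sqrt{L^3/d})\to0$. Conditions (5) and (6) hold eventually, and $p_0\to0$. Since $\mathbb Ee^{(1-\alpha)\Gamma}=\alpha^{-m}=e^{o(L)}$,
$$p_1\le e^{-(1-3\alpha)t+o(L)}+8e^{-2t+o(L)}.$$
Thus $np_1\to0$, and eventually $\log N\ge(1-4\alpha)(1-\alpha)L$. Let $\alpha\to0$. Conversely, crude Monte Carlo and Chebyshev's inequality give $N\le\lceil12e^L\rceil$. ∎

## 4 A finite classification of log-concave laws

For expectations of gauges, isotropic log-concave laws are comparable to $\gamma$ up to a logarithmic dilation [12, 3]. The upper bound needs a dilation close to $1$. We obtain it by allowing finitely many reference laws.

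**Theorem 3.** *Let $0<\varepsilon\le1$, $0<\eta\le1/2$ and $\ell=\log(2d/\eta)$. The isotropic log-concave laws on $\mathbb R^d$ can be divided into at most $\exp\exp(C\ell^5/\varepsilon)$ classes with the following property. If the laws of $X$ and $X'$ are in the same class, then*
$$\mathbb Ef(e^{-\varepsilon}X)\le\mathbb Ef(X')+\eta\qquad\text{for every convex $1$-Lipschitz }f.$$

We represent $X$ as a function of Gaussian variables, and smooth that function until it is almost a polynomial. The first two lemmas give the representation a special form. The third shows that, for this form, a small dilation compensates for the smoothing.

**Lemma 2.** *Let $W$ be smooth and convex with bounded Hessian. Let $p_y$ be the law proportional to $\exp(-W(x)-|x-y|^2/2)$, and $T_y$ the Brenier map from $\gamma$ to $p_y$. Then*
$$|T_y(g)-T_{y'}(g')-(g-g')|^2\le|g-g'|^2+|y-y'|^2.\tag{9}$$
*Moreover, for almost every $y$ and all $u\in\mathbb R^d$,*
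$$\int|\partial_yT_y(g)\,u|^2\,\gamma(dg)\le u^T\operatorname{Cov}(p_y)\,u.\tag{10}$$

*Proof.* We couple two copies of the Calabi diffusion operator studied by Kolesnikov [17]. Fix $y,y'$. Write $U,U'$ for the two potentials, $T=T_y(g)$, $T'=T_{y'}(g')$, and $A,A'$ for the Jacobians. Differentiating the equation $\log\det A=U(T)-|g|^2/2+\text{const}$ gives
$$\operatorname{Tr}(A^{-1}\nabla^2T_i)-\nabla U(T)\cdot\nabla T_i=-g_i.\tag{11}$$
Let $\Xi$ be the $2d\times d$ matrix with blocks $A^{-1/2}$ and $A'^{-1/2}$. On functions of $(g,g')$ define
$$\mathcal M=\operatorname{Tr}(\Xi\Xi^T\nabla^2)-\nabla U(T)\cdot\nabla_g-\nabla U'(T')\cdot\nabla_{g'} .$$

Put $z=T-T'$ and $w=g-g'$. Then $\mathcal Mz=-w$ by (11), and $\mathcal Mw=-\nabla U(T)+\nabla U'(T')$. The cross term in $\mathcal M(z\cdot w)$ is
$$2\operatorname{Tr}\big[(A^{1/2}-A'^{1/2})(A^{-1/2}-A'^{-1/2})\big]=2\sum_i(2-\mu_i-\mu_i^{-1})\le0,$$
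where the $\mu_i>0$ are the eigenvalues of $A^{1/2}A'^{-1/2}$. By the convexity of $W$,
$$\mathcal M(z\cdot w)\le-|w|^2-|z|^2+z\cdot(y-y').$$
Also $\mathcal M|z|^2\ge-2z\cdot w$. Hence $\Psi=|z|^2-2z\cdot w$ satisfies
$$\mathcal M\Psi\ge\Psi-|y-y'|^2.\tag{12}$$

To apply the maximum principle, put $q(g)=|T_y(g)-T_y(0)|^2$, and define $q'(g')$ likewise. By Theorem 1, $c_0I\le A\le I$ for some $c_0>0$. So $q\ge c_0^2|g|^2$, and (11) gives
$$\mathcal M(q^2)\le q\,(4d+8-4c_0|g|^2).$$
Thus $\mathcal M(q^2+q'^2)$ is bounded above by a constant $C_0$.

Since $\Psi$ grows at most quadratically, $\Psi-\xi(q^2+q'^2)$ attains its maximum for each $\xi>0$. There its image under $\mathcal M$ is nonpositive, so (12) bounds the maximum by $|y-y'|^2+\xi C_0$. Letting $\xi\to0$ gives $\Psi\le|y-y'|^2$, which is (9).

For (10) we use the transport argument of [7], now with $g'=g$. A change of variables gives
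$$\mathrm{KL}(p_{y'}\|p_y)=\int\big[U(T')-U(T)-\log\det(A'A^{-1})\big]\,d\gamma .$$
The integrand is at least
$$\nabla U(T)\cdot(T'-T)+\tfrac12|T'-T|^2-\operatorname{Tr}(A'A^{-1}-I).$$
The integrals of the first and last terms cancel, by integration by parts under $p_y$. Hence $\int|T'-T|^2d\gamma\le2\,\mathrm{KL}(p_{y'}\|p_y)$.

For $y'=y+su$ the right side is $s^2u^T\operatorname{Cov}(p_y)u+o(s^2)$. By (9), $T_y(g)$ is jointly Lipschitz, hence differentiable almost everywhere. Fatou's lemma gives (10). ∎

Fix $\zeta$ and $h$ as in Lemma 1, and put
$$r=\lceil\log_2(1/\zeta)\rceil,\qquad\Lambda=2r/\sqrt h.$$
Let $G=(G_1,\dots,G_{2r})$ consist of independent copies of $Z$, and write $\pi G=G_{2r}$.

**Lemma 3.** *Let $X$ be isotropic and log-concave, with a smooth potential of bounded Hessian. There is a map $F:\mathbb R^{2rd}\to\mathbb R^d$ such that $F-\Lambda\pi$ is $\Lambda$-Lipschitz and, for some coupling, $\mathbb E|F(G)-X|^2\le Cd^2\zeta$.*

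*Proof.* Apply Lemma 2 to the potential $W$ of $\sqrt hX$. Start from a copy $X_0$ of $\sqrt hX$, independent of $G$, and set
$$Y_j=X_{j-1}+G_{2j-1},\qquad X_j=T_{Y_j}(G_{2j}),\qquad j=1,\dots,r.$$
This is the proximal sampler of [18], realized with Brenier maps. Since $p_y$ is the law of $X_{j-1}$ given $Y_j=y$, each $X_j$ has the law of $X_0$.

By (9), $T_y(g)$ is $1$-Lipschitz in $y$. The pair $(Y_j,G_{2j})$ has a density, so the chain rule holds almost surely, and $J_j=\partial X_j/\partial X_0$ satisfies $\|J_j\|\le1$. By Lemma 1, $\operatorname{Cov}(p_{Y_j})\le2hI\le I/2$ except with probability $\zeta$. Thus (10) gives
$$\mathbb E\|J_j\|_{HS}^2\le\tfrac12\,\mathbb E\|J_{j-1}\|_{HS}^2+d\zeta,\qquad\text{whence}\qquad\mathbb E\|J_r\|^2_{HS}\le3d\zeta .$$
Let $X_0'$ be an independent copy of $X_0$. Part 1 of Theorem 1, applied with $G$ fixed, yields
$$\mathbb E|X_r(X_0,G)-X_r(X_0',G)|^2\le Chd^2\zeta.$$
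The same bound holds for some fixed value $x_0$ of $X_0'$. Take $F(G)=X_r(x_0,G)/\sqrt h$.

It remains to check the Lipschitz property. Let $u$ be an increment of the first $2r-1$ blocks, $w$ an increment of the last, and $z$ the resulting increment of $X_r$. The variable $Y_r$ is $1$-Lipschitz in each of the first $2r-1$ blocks. So (9) gives $|z|^2\le2z\cdot w+2r|u|^2$. Multiplying by $2r$ and using $|z|^2\le2r|z|^2$, we obtain
$$|z-2rw|^2\le4r^2(|w|^2+|u|^2).\qquad∎$$

Let $P_s$ be the Ornstein–Uhlenbeck semigroup on $\mathbb R^{2rd}$.

**Lemma 4.** *Suppose that $F-\Lambda\pi$ is $\Lambda$-Lipschitz. For $\beta,\tau>0$ and every convex Lipschitz $f$,*
$$\mathbb Ef(e^{-\beta\tau}F(G))\le\max\big\{\mathbb Ef(P_\tau F(G)),\ \mathbb Ef(2\Lambda Z/\beta)\big\}.$$

*Proof.* By mollification we may take $f$ smooth with bounded Hessian. Put $F_s=P_sF$, $J=\nabla F_s$ and $\Lambda_s=e^{-s}\Lambda$. Then $\|J-\Lambda_s\pi\|\le\Lambda_s$, which means that
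$$JJ^T\le\Lambda_s(J\pi^T+\pi J^T).\tag{13}$$
For $0\le s\le\tau$, let $c_s=e^{\beta(s-\tau)}\le1$ and $u(s)=\mathbb Ef(c_sF_s(G))$. Below, $\nabla f$ and $\nabla^2f$ are evaluated at $c_sF_s(G)$. Using (13) between two Gaussian integrations by parts, we get for $s>0$
$$\begin{aligned}
u'(s)&=\beta\,\mathbb E[\nabla f\cdot c_sF_s]-c_s^2\,\mathbb E\operatorname{Tr}(\nabla^2f\,JJ^T)\\
&\ge\beta\,\mathbb E[\nabla f\cdot c_sF_s]-2c_s^2\Lambda_s\,\mathbb E\operatorname{Tr}(\nabla^2f\,J\pi^T)\\
&=\beta\,\mathbb E\big[\nabla f\cdot(c_sF_s-2c_s\Lambda_s\,\pi G/\beta)\big].
\end{aligned}$$
By convexity, the last line is at least $\beta\,(u(s)-\mathbb Ef(2c_s\Lambda_sZ/\beta))$. The function $x\mapsto\mathbb Ef(xZ)$ is nondecreasing on $[0,\infty)$. Hence $u'\ge\beta(u-\mu)$ with $\mu=\mathbb Ef(2\Lambda Z/\beta)$. If $u(0)>\mu$, then $u$ increases and $u(0)\le u(\tau)$. ∎

**Proof of Theorem 3.** Take $\zeta=(c\eta/d)^2$. Replace each $X$ by $\sqrt{1-\zeta}\,X+\sqrt\zeta\,Z$. This moves it by at most $\sqrt{2d\zeta}$ in $L^2$, and Lemma 3 then provides a map $F$ with $\|F\|_{L^2}\le2\sqrt d$. Put
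$$\beta=4\Lambda/\sqrt h=8r/h\le C\ell^3,\qquad\tau=\varepsilon/\beta,\qquad q=\lceil\tau^{-1}\log(1/\zeta)\rceil\le C\ell^4/\varepsilon .$$

We count by truncating Hermite expansions, as in [16, 4]. The map $P_\tau F$ is within $2\sqrt d\,\zeta$ of its projection on the $\mathbb R^d$-valued polynomials of degree at most $q$. That space has dimension
$$D\le d(2rd+1)^q\le\exp(C\ell^5/\varepsilon).$$
Its ball of radius $2\sqrt d$ splits into at most $(C\sqrt d/\zeta)^D$ sets of diameter $\zeta$. We classify each law by the set which contains its projection.

If $X$ and $X'$ are in the same class, Lemma 4 gives
$$\mathbb Ef(e^{-\varepsilon}X)\le\max\big\{\mathbb Ef(P_\tau F'(G)),\ \mathbb Ef(\sqrt hZ/2)\big\}+Cd\sqrt\zeta .$$
Both entries of the maximum are at most $\mathbb Ef(X')+Cd\sqrt\zeta$. For the first, use Jensen's inequality and Lemma 3. For the second, use (1). The total error is at most $\eta$. ∎

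## 5 Applications

### 5.1 Convex events

For a convex set $K$, let $a$ be the mean of $\gamma(\cdot\mid K)$, and put $K^\varepsilon=a+(1+\varepsilon)(K-a)$. This dilation multiplies the volume by about $e^{\varepsilon d}$. The Gaussian measure can grow much less, and this produces the exponent $(dL)^{1/4}$.

**Lemma 5.** *If $\gamma(K)\ge e^{-J}$ with $J>0$, then $\gamma(K^\varepsilon)\le\exp\big(2\varepsilon\sqrt{J(d+J)}\big)\,\gamma(K)$.*

*Proof.* Jensen's inequality gives $e^{|a|^2/2}=\mathbb Ee^{a\cdot Z}\ge\gamma(K)e^{|a|^2}$, so $|a|^2\le2J$. Put $\xi=d-Z\cdot(Z-a)$. A change of variables gives
$$\gamma(K^\varepsilon)/\gamma(K)\le\mathbb E[e^{\varepsilon\xi}\mid Z\in K].$$
For $u\ge0$,
$$\mathbb Ee^{u\xi}=e^{ud}(1+2u)^{-d/2}e^{u^2|a|^2/(2+4u)}\le e^{u^2(d+J)}.$$
Take $u=\sqrt{J/(d+J)}$. If $\varepsilon\le u$, Hölder's inequality bounds the ratio by $(e^{J+u^2(d+J)})^{\varepsilon/u}$, as required. If $\varepsilon>u$, the claimed bound exceeds $1$. ∎

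**Proposition 5.1.** *Let $J\ge1$, $0<\varepsilon\le1$ and $0<\delta\le1/2$. There is a family $\mathcal B$ of convex sets of positive measure, with*
$$\log\#\mathcal B\le J\exp\big(C\varepsilon^{-1}\log^5(2d/(\varepsilon\delta))\big),$$
*such that every closed convex $K$ with $\gamma(K)\ge e^{-J}$ admits $B\in\mathcal B$ satisfying*
$$\gamma(K\setminus B)\le\delta\,\gamma(K),\qquad\gamma(B)\le\exp\big(1+2\varepsilon\sqrt{J(d+J)}\big)\,\gamma(K).$$

*Proof.* Let $X\sim\gamma(\cdot\mid K)$ have mean $a$ and covariance $\Sigma$. Its law is at most $e^J\gamma$. So $\mathbb E|X|^2\le de^J$, and its one-dimensional marginals have densities at most $e^J/\sqrt{2\pi}$. The latter implies $\Sigma\ge e^{-2J}I/2$.

Put $\eta=\varepsilon\delta/18$ and $\hat X=\Sigma^{-1/2}(X-a)$. Sort the sets $K$ by three data:

- the class of $\hat X$ in Theorem 3, with parameters $\varepsilon/3$ and $\eta$;
- the integer part of $\log\gamma(K)$;
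- the entries of $a$ and $\Sigma^{1/2}$, rounded to a grid of mesh $\eta e^{-J}/(4d)$.

In each group choose one set $K'$, and put $(K')^\varepsilon$ in $\mathcal B$. The size of $\mathcal B$ is as stated, and Lemma 5 gives the bound on $\gamma(B)$.

Let $K$ be in the group of $K'$. Put $\tilde X=\Sigma'^{-1/2}(X-a')$ and $\tilde K=\Sigma'^{-1/2}(K'-a')$. The rounding ensures that $\mathbb E|\tilde X-\hat X|\le\eta$. The function $f=\operatorname{dist}(\cdot,\tilde K)$ vanishes at $\hat X'$, so Theorem 3 gives $\mathbb Ef(e^{-\varepsilon/3}\tilde X)\le2\eta$.

Hence this distance is at most $\varepsilon/9$ with probability at least $1-\delta$. Since $\tilde K$ contains the centered ball of radius $1/3$, we then have
$$\tilde X\in e^{\varepsilon/3}(1+\varepsilon/3)\tilde K\subset(1+\varepsilon)\tilde K.\qquad∎$$

### 5.2 Importance sampling

**Proof of part 1 of Theorem 2.** If $\kappa=L$, crude Monte Carlo works as soon as $n\ge e^L/\delta^2$. So suppose that $\kappa=(dL)^{1/4}$, and put $\ell=\log(2d/\delta)$. It suffices to reach the error $C\delta V$ for small $\delta$. Let $p=\varphi\gamma/V$ be the zero-variance law. For a proposal $Q$, write $w_Q=\varphi\,d\gamma/dQ$.

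*Stage 1: a finite family of proposals.* Put $J=\lceil L+\log(1/\delta)\rceil$ and $\varepsilon=1/\kappa$. Take $\mathcal B$ from Proposition 5.1, with tolerance $\delta/(eJ)$. Let $\mathcal Q$ consist of the laws
$$Q=\frac12\gamma+\frac1{2J}\sum_{j=1}^J\gamma(\cdot\mid B_j),\qquad B_1,\dots,B_J\in\mathcal B.$$
Then $\log\#\mathcal Q\le e^{C\kappa\ell^5}$. We claim that some $Q\in\mathcal Q$ satisfies
$$p(w_Q>MV)\le3\delta,\qquad\text{where }M=2J\exp\big(2+2\varepsilon\sqrt{J(d+J)}\big)\le e^{C\kappa\ell}.\tag{14}$$

Consider the increasing convex sets $K_j=\{\varphi\ge e^{-j}\}$ for $1\le j\le J$, and put $K_0=\emptyset$. They satisfy $\gamma(K_j)\le e^jV$. The complement of $K_J$ has $p$-mass at most $e^{-J}/V\le\delta$. So does the union of those $K_j$ for which $\gamma(K_j)<e^{-J}$.

For every other $j$, choose the set $B_j$ that Proposition 5.1 attaches to $K_j$. On $K_j\setminus K_{j-1}$ we have $\varphi\le e^{1-j}$. So the part of this layer outside $B_j$ has $p$-mass at most $\delta/J$. On the part inside $B_j$,
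$$w_Q\le2J\,e^{1-j}\gamma(B_j)\le MV.$$
This proves (14).

*Stage 2: sampling from $p$.* We use a standard reduction to convex bodies. Put $W(x)=|x|^2/2-\log\varphi(x)$. For an integer $r\ge4d^2$, the convex body
$$\{(x,y)\in\mathbb R^d\times\mathbb R^r:\ |y|\le1-W(x)/r\}$$
contains the ball of center $(z_0,0)$ and radius $1/d$. It lies in the centered ball of radius $\sqrt{2r+1}$, and a membership query costs one evaluation of $\varphi$.

The first marginal of its uniform law is proportional to $(1-W/r)_+^r$, and
$$0\le e^{-W}-(1-W/r)_+^r\le W^2e^{-W}/r.$$
Since $\int e^{W/2}dp\le2^{d/2}/V\le e^{2d}$, we have $\int W^2dp\le Cd^2$. The marginal is therefore within $Cd^2/r$ of $p$ in total variation. By part 4 of Theorem 1, a sample within total variation $\eta$ of $p$ costs at most $(d/\eta)^C$ evaluations.

*Stage 3: choosing the proposal.* Draw $n_0=\lceil\delta^{-2}\log(2\#\mathcal Q/\delta)\rceil$ independent samples with $\eta=\delta/n_0$, and evaluate $\varphi$ at them. Choose the proposal $\hat Q\in\mathcal Q$ whose weight has the smallest empirical quantile of order $1-4\delta$.

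By the Dvoretzky–Kiefer–Wolfowitz inequality and a union bound, with probability at least $1-2\delta$ all the empirical distribution functions are within $\delta$ of their values under $p$. On this event (14) shows that the selected quantile is at most $MV$. Hence
$$p(w_{\hat Q}>MV)\le5\delta.\tag{15}$$

The selection needs at most $n_1\le e^{C\kappa\ell^5}$ evaluations, which we make during the first $n_1$ steps. To evaluate at a point $x$, use the proposal which gives mass $1-\delta/n_1$ to $x$ and the remaining mass to $\gamma$. The corresponding term is unbiased. With probability at least $1-\delta$ every evaluation is the intended one. Otherwise we take any $\hat Q\in\mathcal Q$.

*Stage 4: the error.* All later steps use $\hat Q$. Suppose that (15) holds, and split each term according to whether it exceeds $MV$. The lower part has second moment at most $MV^2$, and the upper part has mean at most $5\delta V$. So the average of these terms has mean absolute error at most
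$$V\sqrt{M/(n-n_1)}+10\,\delta V.$$
A nonnegative unbiased term always has mean absolute error at most $2V$. We use this for the first $n_1$ terms, and on the event where (15) fails, which has probability at most $3\delta$. Altogether,
$$\frac{\mathbb E|S_n-V|}V\le\frac{2n_1}n+\sqrt{\frac M{n-n_1}}+16\,\delta .$$
This is at most $C\delta$ for $n\ge e^{C\kappa\ell^5}$. ∎

## 6 Conclusion

For log-concave payoffs with $V\ge e^{-L}$, $L\le d$ and a known starting ball, the scheme of [1] with nonnegative terms has worst-case exponent $\min\{L,(dL)^{1/4}\}$, up to powers of $\log d$. This holds for any number of evaluations per term up to that exponent, and importance sampling with one evaluation attains it. Far beyond the dimension $L^3$, such a scheme with $o(L)$ evaluations per term has the exponent of crude Monte Carlo.

Three limitations remain. The upper bound counts evaluations only, and its search through $\mathcal Q$ is not a practical algorithm. It controls the mean absolute error, and no matching bound on the variance is claimed. Finally, we do not know whether the exponent $\kappa_m$ is sharp when $m$ is much larger than $\kappa$.

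## References

[1] B. AROUNA. Adaptative Monte Carlo method, a variance reduction technique. *Monte Carlo Methods Appl.*, 10:1–24, 2004.

[2] J. BEH, Y. SHADMI, and F. SIMATOS. Insight from the Kullback–Leibler divergence into adaptive importance sampling schemes for rare event analysis in high dimension. *Ann. Appl. Probab.*, 35, 2025.

[3] P. BIZEUL and B. KLARTAG. Distances between non-symmetric convex bodies: optimal bounds up to polylog. arXiv:2510.20511.

[4] P. BIZEUL and B. KLARTAG. Entropy and learning of Lipschitz functions under log-concave measures. arXiv:2509.10355.

[5] L. CAFFARELLI. Monotonicity properties of optimal transportation and the FKG and related inequalities. *Comm. Math. Phys.*, 214:547–563, 2000.

[6] S. CHATTERJEE and P. DIACONIS. The sample size required in importance sampling. *Ann. Appl. Probab.*, 28:1099–1135, 2018.

[7] D. CORDERO-ERAUSQUIN. Some applications of mass transport to Gaussian-type inequalities. *Arch. Ration. Mech. Anal.*, 161:257–269, 2002.

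[8] D. CORDERO-ERAUSQUIN and A. FIGALLI. Regularity of monotone transport maps between unbounded domains. *Discrete Contin. Dyn. Syst.*, 39:7101–7112, 2019.

[9] B. DELYON and F. PORTIER. Asymptotic optimality of adaptive importance sampling. arXiv:1806.00989.

[10] M. DYER, A. FRIEZE, and R. KANNAN. A random polynomial-time algorithm for approximating the volume of convex bodies. *J. ACM*, 38:1–17, 1991.

[11] R. ELDAN. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geom. Funct. Anal.*, 23:532–569, 2013.

[12] R. ELDAN and J. LEHEC. Bounding the norm of a log-concave vector via thin-shell estimates. *Lecture Notes in Math.*, 2116, Springer, 2014.

[13] P. GLASSERMAN, P. HEIDELBERGER, and P. SHAHABUDDIN. Asymptotically optimal importance sampling and stratification for pricing path-dependent options. *Math. Finance*, 9:117–152, 1999.

[14] N. GOYAL and L. RADEMACHER. Learning convex bodies is hard. *COLT*, 2009.

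[15] B. KLARTAG. Logarithmic bounds for isoperimetry and slices of convex sets. *Ars Inveniendi Analytica*, 2023.

[16] A. KLIVANS, R. O'DONNELL, and R. SERVEDIO. Learning geometric concepts via Gaussian surface area. *FOCS*, 2008.

[17] A. KOLESNIKOV. Hessian metrics, CD(K,N)-spaces, and optimal transportation of log-concave measures. arXiv:1201.2342.

[18] Y. T. LEE, R. SHEN, and K. TIAN. Structured logconcave sampling with a restricted Gaussian oracle. *COLT*, 2021.

[19] V. LEMAIRE and G. PAGÈS. Unconstrained recursive importance sampling. *Ann. Appl. Probab.*, 20:1029–1067, 2010.

[20] L. LOVÁSZ and S. VEMPALA. The geometry of logconcave functions and sampling algorithms. *Random Structures Algorithms*, 30:307–358, 2007.

[21] F. NAZAROV. On the maximal perimeter of a convex set in $\mathbb R^n$ with respect to a Gaussian measure. *Lecture Notes in Math.*, 1807, Springer, 2003.

[22] L. RADEMACHER and S. VEMPALA. Dispersion of mass and the complexity of randomized geometric algorithms. *Adv. Math.*, 219:1037–1069, 2008.

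[23] Q. WANG, A. KATSEVICH, and S. TONG. Geometry-informed importance sampling for rare events. arXiv:2610.27442.
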